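# On Which Divergences an Evaluation Score Can Reflect in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Text generation models are trained to fit the real distribution of text, but they are compared by scores computed for one model at a time from a finite reference set. We determine which $f$-divergences such a score can reflect, up to a constant factor and with a sample size independent of the number of possible texts. They are exactly those equivalent to the squared Hellinger distance. For every other $f$-divergence, including total variation, no score beats a coin flip in the worst case. For the squared Hellinger distance we construct a score with factor $O(\delta^{-2})$ at error probability $\delta$, and prove that this is optimal up to a factor $\log^3(1/\delta)$. The lower bounds cover every combination of quality and diversity metrics.

## 1 Introduction

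A text generation model is meant to reproduce the distribution of real text. That distribution is unknown, so models are compared through metrics computed from a reference set. Examples are perplexity, BLEU (Papineni et al., 2002), Self-BLEU (Zhu et al., 2018) and MAUVE (Pillutla et al., 2021). Each model receives its own numbers, and better numbers are read as evidence of a better fit.

Li et al. (2020) asked how far this reading is justified for quality and diversity metrics. They gave a matching condition under which the real distribution is Pareto-optimal and a linear combination of the two metrics yields a divergence. This describes the optimum of the exact metrics. In an actual comparison, however, both models are imperfect, and the reference set is tiny compared with the space of texts. The second difficulty led them to compute their CR/NRR pair on $n$-grams instead of whole texts.

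In this paper we answer the finite-sample form of their question for all metrics at once. A *score* may use the entire model, the reference set and randomness in any way, provided it does not look at the competing model. We ask it to prefer, with probability $1-\delta$, a model whose divergence from the real distribution is smaller by a factor $C$ and an additive margin $\varepsilon$.

Our main result is a dichotomy. If an $f$-divergence is within constant factors of the squared Hellinger distance, as the Jensen–Shannon divergence is, then such a score exists for every $\delta>0$. Otherwise none exists for any $\delta<1/2$. The negative side includes total variation, although a test that sees both models achieves factor $3$ for it.

We also quantify both sides. For the squared Hellinger distance, the best factor is $1/(\delta(\delta+\varepsilon))$ up to powers of $\log(1/\delta)$. It is attained by a new score built from rounded log-likelihoods. For total variation, the best guarantee at fixed confidence separates distance $\alpha$ from distance of order $\sqrt\alpha$.

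## 2 Related Work

One line of work studies metrics that are optimized by the real distribution. Besides Li et al. (2020), Frongillo et al. (2022) characterize the proper losses that use only samples from the model. Haghtalab et al. (2019) study losses that prefer the real distribution to a distant model on a small sample, and recall that log loss has this property. We require the preference to survive when the better model is only approximately correct.

That robust requirement is well understood for tests that see both models. For total variation, the Scheffé test achieves factor $3$ (Devroye and Lugosi, 2001), which is optimal (Bousquet et al., 2019). For the Hellinger distance, constant factors are due to Birgé (1983) and Baraud (2011), and Modak et al. (2025) give a constant lower bound. These factors do not depend on $\delta$. The tests use statistics tailored to the pair, so they do not assign a score to each model.

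The closest work is that of Aiyer et al. (2026a; 2026b), whose notion of weak evaluability we adapt. They classify integral probability metrics and show that KL divergence cannot be evaluated. They also show that perplexity does not evaluate total variation, and they ask for a characterization of the evaluable $f$-divergences. We give the characterization for evaluation by scores. Rohatgi et al. (2025) show that the Hellinger approximation factor of log loss depends on sequence length and confidence. They also prove a lower bound, linear in the length, for sums of token-level losses. Our lower bounds assume no such form, and our upper bound is independent of the length.

Our proofs use several standard tools: randomly shifted rounding (as in Datar et al., 2004), functions of negative type (Schoenberg, 1938), the inequality of Efron and Stein (1981), and dyadic chaining.

## 3 Definition of Scores and Faithfulness

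### 3.1 A General Form of Scores

We identify the possible texts with $[N]=\{1,\dots,N\}$, where $N$ is exponential in the text length. The real distribution is $P$, and models are distributions $Q,Q'$ on $[N]$. The reference set $S$ consists of $n$ independent samples from $P$.

An *$n$-sample score* is a map
$$s(Q)=s(Q,S,R)$$
with values in a totally ordered set, where $R$ is a random seed independent of $S$. We assume only that comparisons of scores are measurable events. The score may read every probability of $Q$, use the content of the texts, and take unlimited time. Through $R$ it may also draw samples from $Q$, independently for different models or with common randomness. All metrics named in the introduction, and all functions of them, are scores.

We measure fit by an $f$-divergence
$$D_f(P\|Q)=\sum_x Q(x)\,f\big(P(x)/Q(x)\big),$$
where $f:(0,\infty)\to\mathbb R$ is convex and not affine, and $f(1)=0$. Terms with a zero probability are defined by limits. Subtracting a supporting line at $1$ does not change $D_f$, so we always assume $f\ge0$. Two central cases are
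$$H^2(P,Q)=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,\qquad \mathrm{TV}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|.$$

### 3.2 The Faithfulness of a Score

A score need not estimate the divergence. We ask only that it order two models correctly when one of them is clearly better.

**Definition 1.** Let $C\ge1$. A score is *$(C,\varepsilon,\delta)$-faithful* to $D$ if, for all $P,Q,Q'$,
$$D(P\|Q')>C\,D(P\|Q)+\varepsilon\quad\Longrightarrow\quad \Pr[s(Q)>s(Q')]\ge1-\delta .$$

On a leaderboard of any size, a faithful score misorders in expectation at most a fraction $\delta$ of the clearly separated pairs. Giving the models independent uniform random numbers achieves $\delta=1/2$.

**Definition 2.** Let $C^*_D(\varepsilon,\delta)$ be the infimum of all $C\ge1$ with the following property: for some $n$, a $(C,\varepsilon,\delta)$-faithful $n$-sample score exists for every $N$. We call $D$ *rankable at error $\delta$* if $\sup_{\varepsilon>0}C^*_D(\varepsilon,\delta)<\infty$.

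The sample size may thus depend arbitrarily on the accuracy and the confidence, but not on the number of possible texts.

## 4 Analysis of Evaluation by Scores

We treat the Hellinger distance first, then total variation, and finally all $f$-divergences. Proofs are in the appendix.

### 4.1 The Hellinger Distance

**Theorem 1.** *Let $0<\delta<1/2$ and $0<\varepsilon\le1$.*

*(1) For every $N$, the score of Section 5.2 uses at most $16\log(8/\delta)/\varepsilon$ samples and is $(C,\varepsilon,\delta)$-faithful to $H^2$ with*
$$C=\min\left\{\frac{6144}{\delta^2},\ \frac{128\log(8/\delta)}{\delta\varepsilon}\right\}.$$

*(2) There is an absolute constant $c>0$ such that, for $\varepsilon\le1/64$,*
$$C^*_{H^2}(\varepsilon,\delta)\ \ge\ \frac{c}{\delta(\delta+\varepsilon)\log^3(1/\delta)}.$$

By the first part, a score can reflect the fit of whole texts with no dependence on their length and no assumption on the distributions. By the second part, its confidence cannot be amplified. At a fixed factor $C$ and a small margin $\varepsilon$, the error probability stays at about $C^{-1/2}$, up to logarithms, however large $n$ is chosen. Tests that see both models have no such limit.

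### 4.2 Total Variation

**Theorem 2.** *(1) Let $0<\alpha\le1$ and $0<\delta<1/2$. The score of Theorem 1 with $\varepsilon=\alpha$ satisfies $\Pr[s(Q)>s(Q')]\ge1-\delta$ whenever*
$$\mathrm{TV}(P,Q)\le\alpha,\qquad \mathrm{TV}(P,Q')\ge112\sqrt\alpha/\delta .$$

*(2) There is an absolute constant $c>0$ with the following property. Let $0<\theta<1/2$, and let $\alpha>0$ be small enough in terms of $\theta$. For every $n$, all large $N$ and every $n$-sample score, there are $P,Q,Q'$ with*
$$\mathrm{TV}(P,Q)\le\alpha,\qquad \mathrm{TV}(P,Q')\ge c\,\theta\sqrt\alpha,\qquad \Pr[s(Q)>s(Q')]\le\tfrac12+\theta .$$

In the second part, $Q'$ is obtained from $Q$ by multiplying probabilities by random factors of size about $e^{\pm r}$. This costs about $r$ in total variation, but lowers the log-likelihood of a real text by only about $r^2$ on average. In addition, a fraction of order $\alpha$ of the real texts are outliers, whose log-likelihoods under the two models are unrelated. We show that when $\alpha\gg r^2$, the fluctuations and the outliers together hide the downward drift from every score.

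### 4.3 General Divergences

**Theorem 3.** *For an $f$-divergence, the following are equivalent.*

*(a) $D_f$ is rankable at some error $\delta<1/2$.*

*(b) $D_f$ is rankable at every error $\delta>0$.*

*(c) There are $c_1,c_2>0$ such that $c_1H^2\le D_f\le c_2H^2$ for all pairs of distributions.*

*(d) The ratio $f(t)/(\sqrt t-1)^2$ is bounded above and bounded away from zero for $t\neq1$.*

When $f$ is twice differentiable at $1$, the condition says that $D_f$ is bounded and $f''(1)>0$.

The rankable divergences therefore include the Jensen–Shannon divergence and the $\alpha$-divergences of order in $(0,1)$. They also include the coordinates $\mathrm{KL}(P\|\lambda P+(1-\lambda)Q)$, $0<\lambda<1$, of the frontier behind MAUVE. For each of them, Theorem 1 shows that the best factor as $\varepsilon\to0$ has order $\delta^{-2}$, up to $\log^3(1/\delta)$.

The divergences that are not rankable include KL, reverse KL, $\chi^2$ and total variation. They also include the hockey-stick divergences that make up the precision–recall curve of Sajjadi et al. (2018).

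Theorems 1 and 3 together show that no $f$-divergence can be evaluated by scores with one factor valid at all confidence levels.

## 5 Options for Evaluation Metrics

### 5.1 Quality and Diversity Metrics

Let $U_1,\dots,U_k$ be real-valued scores, such as a quality metric and a diversity metric. Say that $Q$ *dominates* $Q'$ if it is at least as good in every metric and strictly better in one.

If $Q$ dominates $Q'$, then the score $U_1+\dots+U_k$ prefers $Q$. Hence **all our lower bounds remain true with "$s(Q)>s(Q')$" replaced by "$Q$ dominates $Q'$"**. For example, no collection of metrics makes the model that is much closer in total variation dominate with probability $0.51$ on all instances. This holds whether or not the metrics satisfy the matching condition of Li et al. (2020).

Dominance can nevertheless be made sound for the Hellinger distance. Suppose one of the reported metrics is $(C,\varepsilon,\delta)$-faithful to $H^2$. Then a model with $H^2(P,Q')>CH^2(P,Q)+\varepsilon$ dominates $Q$ with probability at most $\delta$, whatever the other metrics are. We now construct such a metric.

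### 5.2 The Proposed Score

Likelihood on a large reference set is fragile, because one text of tiny model probability can outweigh all the others. Likelihood on a small set rarely meets such a text, but cannot separate similar models. We therefore let small sets decide first, and round their log-likelihoods so that they usually decide only clear cases.

Put $W=48/\delta$, and let $K$ be the least integer with $2^K\ge4\log(8/\delta)/\varepsilon$. Split the reference set into blocks $S_0,\dots,S_K$ with $|S_k|=2^k$, and let
$$\ell_k(Q)=\sum_{x\in S_k}\log Q(x).$$
Draw one uniform $R\in[0,1]$, shared by all models. The *rounded likelihood score* is
$$s(Q)=\left(\Big\lfloor\frac{\ell_0(Q)}W+R\Big\rfloor,\ \dots,\ \Big\lfloor\frac{\ell_{K-1}(Q)}W+R\Big\rfloor,\ \ell_K(Q)\right),$$
ordered lexicographically, with $\lfloor-\infty\rfloor=-\infty$.

It needs one likelihood evaluation per reference text, as perplexity does. The comparison of $Q$ and $Q'$ is usually settled by blocks of size $O(W/H^2(Q,Q'))$. The amount of data used thus adapts to the pair, although each model is scored alone.

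## 6 Discussion

The results extend to conditional generation, which Li et al. (2020) left for future work. Let the reference set consist of independent prompt–response pairs $(c,y)$, and use $\log Q(y\mid c)$ in the score. The proof of Theorem 1(1) uses log-likelihoods only through their differences, in which the prompt distribution cancels. It therefore holds with $H^2$ averaged over prompts. The lower bounds apply already with a single prompt.

Our results have three limitations. The bounds in Theorem 1 differ by logarithmic factors in $1/\delta$, which we have not removed. The lower bounds are worst-case statements for large $N$, so structural assumptions on text may allow more. Finally, the proposed score needs model likelihoods, and we have neither optimized its constants nor tested it empirically.

## 7 Conclusion

We have characterized the $f$-divergences that can be reflected by scoring each model separately on a finite reference set. Up to constant factors there is only one, the squared Hellinger distance. Rounded likelihood reflects it with a nearly optimal factor. For any other $f$-divergence, no combination of quality and diversity metrics guarantees a constant factor with probability better than chance.

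# Appendix

## A Preliminaries

**Hellinger distance.** We use the standard facts that $H$ is a metric, $H^2\le\mathrm{TV}\le\sqrt2H$, and $H^2(P^m,Q^m)\le mH^2(P,Q)$. If an event $A$ depends on $m$ samples and an independent seed, then
$$\Pr\nolimits_P(A)\le2\Pr\nolimits_Q(A)+4mH^2(P,Q).\tag{1}$$
Indeed, let $g\in[0,1]$ be the conditional probability of $A$ given the samples, and apply the triangle inequality in $\ell_2$ to $\sqrt{gP^m}$ and $\sqrt{gQ^m}$.

**Bounded divergences.** Put $f(0)=\lim_{t\to0}f(t)$, $f'(\infty)=\lim_{t\to\infty}f(t)/t$, and $M=f(0)+f'(\infty)>0$. Suppose $M<\infty$. Then $\varphi(a,b)=bf(a/b)$ extends to a continuous, nonnegative, convex and positively homogeneous function on $[0,\infty)^2$. In particular it is subadditive, and
$$\varphi(a,b)\le af'(\infty)+bf(0).$$
Thus $D_f\le M$. We also use joint convexity and data processing for $D_f$.

**Balanced laws.** A law $q$ on $\mathbb Z$ is *$r$-balanced* if $q(-v)=e^{rv}q(v)$ for all $v$. We write $\bar q(v)=q(-v)$. Convolutions of $r$-balanced laws are $r$-balanced. Let $\mathrm{Sk}(a,b)$ be the law of the difference of independent $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$ variables. It is $r$-balanced when $b=ae^r$.

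**Random steps.** Let $\mathbb G=(\mathbb Z/\Lambda\mathbb Z)^n$, and let $X$ be uniform on $\mathbb G$. We use the following random vectors in $\mathbb G$, each with independent coordinates. Different vectors are independent unless we couple them explicitly.

- $\Pi_t$ has $\mathrm{Poi}(t)$ coordinates.
- $O_\rho$ has coordinates equal to $0$ with probability $e^{-\rho}$, and uniform otherwise.
- For a law $\mu$ on $\mathbb Z$ and $\gamma\in(0,1)$, a *$(\mu,\gamma)$-step* has coordinates drawn from $\mu$ with probability $1-\gamma$, and uniform otherwise.

We write $\mu_\gamma$ for the law on $\mathbb Z\cup\{*\}$ that equals $(1-\gamma)\mu$ on $\mathbb Z$ and has mass $\gamma$ at $*$.

**Monotone families.** A *monotone family* is a possibly random collection of functions $F_a:\mathbb G\to[0,1]$, nonincreasing in a totally ordered index $a$, with finitely many distinct members. For such families and their linear combinations, put
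$$\|F\|=\mathbb E\sup_a|F_a(X)|,\qquad F_a^{Y}(x)=\mathbb E_YF_a(x+Y).$$
The norm is translation invariant, so $\|F^Y\|\le\|F\|$.

## B Lemmas

Lemma 1 turns a score into a function on $\mathbb G$. Lemmas 2 and 3 show that noise and outliers hide a drift from every such function.

### B.1 Lemma 1

**Lemma 1.** *Suppose $M<\infty$. Fix $n$, $r>0$, an $r$-balanced law $q$ of full support, a law $\mu$, $\gamma\in(0,1)$ and $\zeta>0$. Take $\Lambda$ large enough and then $N$ large enough, and let $Y$ be a $(\mu,\gamma)$-step.*

*For every $n$-sample score $s$ on $[N]$, there are distributions $P,Q,Q'$ and an exchangeable pair $(\sigma,\sigma')$ of random functions on $\mathbb G$, independent of $(X,Y)$, such that*
$$|D_f(P\|Q)-D_f(\mu_\gamma\|q)|\le\zeta,\qquad |D_f(P\|Q')-D_f(\mu_\gamma\|\bar q)|\le\zeta,$$
$$\Pr[s(Q')\ge s(Q)]\ \ge\ \Pr[\sigma'(X+Y)\ge\sigma(X)]-\zeta .$$
*The law of $\sigma$ depends only on $s$, $r$ and $\Lambda$.*

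*Proof.* **Types.** Call $j\in\{0,\dots,\Lambda-1\}$ a *level*, and a pair of levels a *type*. Let $\nu(j)\propto e^{-rj}$ be a law on levels. Define a Markov kernel by $T(j,j')=q(j'-j)$ for $j'\ne j$, with the remaining mass on $T(j,j)$. Since $q$ is balanced, the law
$$\hat\nu(j,j')=\nu(j)T(j,j')$$
is symmetric. It is also positive.

Let $p_\Lambda$ be the law of $(X_1,X_1+Y_1)$, and put
$$q_\Lambda(j,j')=T(j,j')/\Lambda,\qquad q'_\Lambda(j,j')=T(j',j)/\Lambda .$$
Then $q_\Lambda/\hat\nu\propto e^{rj}$ and $q'_\Lambda/\hat\nu\propto e^{rj'}$.

We claim that $D_f(p_\Lambda\|q_\Lambda)\to D_f(\mu_\gamma\|q)$ as $\Lambda\to\infty$. Fix $m$. Uniformly over $|v|\le m$ and $\sqrt\Lambda\le j\le\Lambda-\sqrt\Lambda$,
$$\Lambda p_\Lambda(j,j+v)\to(1-\gamma)\mu(v),\qquad \Lambda q_\Lambda(j,j+v)\to q(v).$$
In the limit, these types contribute $\sum_{|v|\le m}\varphi((1-\gamma)\mu(v),q(v))$. If the other types have total masses $a$ and $b$, their contribution lies between $\varphi(a,b)$ and $af'(\infty)+bf(0)$. As $\Lambda\to\infty$ and then $m\to\infty$, we have $(a,b)\to(\gamma,0)$, and both bounds tend to $\varphi(\gamma,0)$. This proves the claim. The same argument gives $D_f(p_\Lambda\|q'_\Lambda)\to D_f(\mu_\gamma\|\bar q)$. Fix $\Lambda$ so that both errors are below $\zeta/2$.

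**Distributions.** Give each $x\in[N]$ an independent type $(j_x,j'_x)\sim\hat\nu$. Put $\psi_x=(p_\Lambda/\hat\nu)(j_x,j'_x)$ and
$$P(x)\propto\psi_x,\qquad Q(x)\propto e^{rj_x},\qquad Q'(x)\propto e^{rj'_x}.$$
These distributions are constant on the texts of each type. By the law of large numbers, their masses on the types converge to $p_\Lambda,q_\Lambda,q'_\Lambda$. So the two divergence bounds hold with probability $1-o(1)$ as $N\to\infty$.

**The reference set.** Consider a second experiment. Choose $S=(x_1,\dots,x_n)$ uniformly among tuples of distinct texts. Give these texts independent types from $p_\Lambda$, and all other texts independent types from $\hat\nu$.

On the outcomes of this experiment, the likelihood ratio of the original experiment, in which $S\sim P^n$, is
$$\frac{N(N-1)\cdots(N-n+1)}{(\sum_x\psi_x)^n}.$$
Under the second experiment this tends to $1$ in probability, because $p_\Lambda/\hat\nu$ is bounded and has mean $1$ under $\hat\nu$. The two experiments are therefore at total variation distance $o(1)$.

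In the second experiment, for $z\in\mathbb G$, let $\sigma(z)$ be the score of the model with level $z_i$ at $x_i$ and level $j_x$ at every other text $x$. Define $\sigma'(z)$ in the same way using $j'_x$. Symmetry of $\hat\nu$ makes $(\sigma,\sigma')$ exchangeable, and the law of $\sigma$ involves $\hat\nu$ only through $\nu$.

The types on $S$ are independent of $(\sigma,\sigma')$ and are distributed as $(X,X+Y)$. Hence the average of $\Pr[s(Q')\ge s(Q)]$ over the random triple is
$$\Pr[\sigma'(X+Y)\ge\sigma(X)]+o(1),$$
uniformly in $s$. Some triple therefore satisfies all three bounds. ∎

### B.2 Lemma 2

Let $g\ge0$ be a bounded random variable with independent copies $g_1,\dots,g_n$. Let $\Pi_g$ have conditionally independent $\mathrm{Poi}(g_i)$ coordinates. For $\tau,\rho>0$, define
$$\mathcal E(\tau,\rho,g)=6\Big(3+\frac1\tau\Big)^{1/4}\sqrt{\frac{\operatorname{Var}g+(\mathbb Eg)^2/\rho}{\tau}}.$$
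For constant $g$ and $\tau\ge1$, this is at most $9g/\sqrt{\rho\tau}$.

**Lemma 2.** *Let $F$ be a monotone family, $Z=\Pi_\tau-\Pi'_\tau+O_\rho$, and $G=F^Z$. Then*
$$\|G^{-\Pi_g}-G\|\le\mathcal E(\tau,\rho,g).$$

*Proof.* Write $\nabla_iG(x)=G(x-e_i)-G(x)$. For fixed $g_1,\dots,g_n$, the derivative of $G^{-\Pi_{\lambda g}}$ in $\lambda$ is $(\sum_ig_i\nabla_iG)^{-\Pi_{\lambda g}}$. Integrating over $\lambda\in[0,1]$ gives
$$\|G^{-\Pi_g}-G\|\le\mathbb E_g\Big\|\sum_ig_i\nabla_iG\Big\|.$$

**Outliers center the coefficients.** Put $A=F^{\Pi_\tau}$ and $B=A^{-\Pi_\tau}$. Let $I$ contain each coordinate independently with probability $1-e^{-\rho}$, and let $\mathsf E_I$ average a function over the coordinates in $I$. Then $G=\mathbb E_I\mathsf E_IB$.

The operator $\mathsf E_I$ commutes with each $\nabla_i$, and $\mathsf E_I\nabla_i=0$ for $i\in I$. Therefore
$$\sum_ig_i\nabla_iG=\mathbb E_I\,\mathsf E_I\sum_i\xi_i\nabla_iB,\qquad \xi_i=g_i-\frac{\mathbb Eg}{1-e^{-\rho}}\mathbf 1[i\in I].$$
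The $\xi_i$ are independent and centered, with variance at most $v=\operatorname{Var}g+(\mathbb Eg)^2/\rho$. Since $\mathsf E_I$ does not increase the norm, it suffices to show, for each fixed family and each $x$, that
$$\mathbb E_\xi\sup_a\Big|\sum_i\xi_i\nabla_iB_a(x)\Big|\le6(3+1/\tau)^{1/4}\sqrt{v/\tau}.\tag{2}$$

**Noise bounds the gradient.** Let $\chi_i=((\Pi_\tau)_i-\tau)/\sqrt\tau$, computed before reduction modulo $\Lambda$. The Poisson identity $\tau\,\mathbb Eh(\Pi_\tau+e_i)=\mathbb E[(\Pi_\tau)_i\,h(\Pi_\tau)]$ gives
$$\nabla_iB_a(x)=\tau^{-1/2}\,\mathbb E[A_a(x-\Pi_\tau)\chi_i].$$
For a unit vector $b$,
$$\mathbb E\Big(\sum_ib_i\chi_i\Big)^4=3+\sum_ib_i^4/\tau\le3+1/\tau .$$
By Hölder's inequality, every random variable $\Gamma\in[0,1]$ then satisfies
$$\Big(\sum_i\mathbb E[\Gamma\chi_i]^2\Big)^{1/2}\le(3+1/\tau)^{1/4}(\mathbb E\Gamma)^{3/4}.\tag{3}$$

**Monotonicity controls the supremum.** The variables $A_a(x-\Pi_\tau)$ form a finite chain. Add the constants $0$ and $1$ and interpolate linearly. This embeds them in a pointwise nondecreasing family $(\Gamma_y)_{y\in[0,1]}$ with $\mathbb E\Gamma_y=y$.

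The process $L(y)=\sum_i\xi_i\mathbb E[\Gamma_y\chi_i]$ is continuous and $L(0)=0$. By (3),
$$\big(\mathbb E_\xi|L(y)-L(y')|^2\big)^{1/2}\le\sqrt v\,(3+1/\tau)^{1/4}|y-y'|^{3/4}.$$
The supremum of $|L|$ is at most the sum over $k\ge1$ of its largest increment on the $2^k$ dyadic intervals of length $2^{-k}$. Hence
$$\mathbb E_\xi\sup_y|L(y)|\le\sqrt v\,(3+1/\tau)^{1/4}\sum_{k\ge1}2^{k/2}2^{-3k/4}.$$
The series is less than $6$, which proves (2). ∎

### B.3 Lemma 3

**Lemma 3.** *Let $\mu$ be the law of an $\mathrm{Sk}(2\tau,2\tau)$ variable minus an independent $\mathrm{Poi}(g)$ variable. Let $Y$ be a $(\mu,1-e^{-2\rho})$-step. Every exchangeable pair $(\sigma,\sigma')$ independent of $(X,Y)$ satisfies*
$$\Pr[\sigma'(X+Y)\ge\sigma(X)]\ge\tfrac12-\mathcal E(\tau,\rho,g).$$

*Proof.* Let $Z,Z'$ be independent copies of the vector in Lemma 2. Then $(X,X+Y)$ has the law of $(X+Z,\ X+Z'-\Pi_g)$.

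Put $F_a(x)=\mathbf 1[\sigma'(x)\ge a]$ and $G=F^{Z'}$. The probability in question equals $\mathbb E\,G_a^{-\Pi_g}(X)$ at the random index $a=\sigma(X+Z)$. By Lemma 2, it is at least
$$\Pr[\sigma'(X+Z')\ge\sigma(X+Z)]-\mathcal E(\tau,\rho,g).$$
The two values compared here are exchangeable, so this last probability is at least $1/2$. ∎

## C Proof of Theorem 1

### C.1 Conclusion 1

Put $d=H^2(P,Q)$ and $h=H^2(Q,Q')$, and suppose $H^2(P,Q')>Cd+\varepsilon$. Since $C\ge4$, the triangle inequality gives $h\ge(Cd+\varepsilon)/4$.

Let $\Delta_k=\ell_k(Q')-\ell_k(Q)$ and $y_k=2^kh$. First suppose that the samples come from $Q$. Then
$$\mathbb E_Qe^{\Delta_k/2}=(1-h)^{2^k}\le e^{-y_k},\qquad \mathbb E_Q(e^{\Delta_k}-1)_+\le\mathrm{TV}\big(Q^{2^k},Q'^{\,2^k}\big)\le\sqrt{2y_k}.$$
Since $u_+\le\min\{e^{u/2},(e^u-1)_+\}$, we get
$$\sum_k\mathbb E_Q(\Delta_k)_+\le\sum_k\min\{e^{-y_k},\sqrt{2y_k}\}\le6 .$$

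Let $k_*$ be the least $k<K$ with $y_k\ge W$, or $K$ if there is none. Then $y_{k_*}\le2W$. For $k<k_*$, let $A_k$ be the event that entry $k$ of $s(Q')$ exceeds that of $s(Q)$. Let $A_*$ be the event that entry $k_*$ of $s(Q')$ is at least that of $s(Q)$. If none of these events occurs, then $s(Q)>s(Q')$.

The random shift gives $\Pr_Q(A_k)\le\mathbb E_Q(\Delta_k)_+/W$. For $A_*$ we apply Markov's inequality to $e^{\Delta_{k_*}/2}$.

- If $k_*<K$, then $A_*$ implies $\Delta_{k_*}>-W$. So $\Pr_Q(A_*)\le e^{-W/2}\le\delta/8$.
- If $k_*=K$, then $A_*$ means $\Delta_K\ge0$. So $\Pr_Q(A_*)\le e^{-2^K\varepsilon/4}\le\delta/8$.

Each event depends on one block and the seed. Applying (1) to each gives
$$\Pr\nolimits_P[s(Q')\ge s(Q)]\le\frac{12}W+\frac\delta4+8\cdot2^{k_*}d=\frac\delta2+8\cdot2^{k_*}d .$$
The last term is at most $16Wd/h\le64W/C$. Since $d<1/C$, it is also at most $8\cdot2^K/C\le64\log(8/\delta)/(\varepsilon C)$. For the stated $C$, one of these two bounds equals $\delta/2$.

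Finally, $n=2^{K+1}-1\le16\log(8/\delta)/\varepsilon$. ∎

### C.2 Conclusion 2

Suppose that for some $n$, $(C,\varepsilon,\delta)$-faithful scores exist for every $N$. Since $C\ge1$, we may assume that $\delta$ is below a suitable absolute constant.

Let $t_0=2^{-J}$ be the smallest power of two that is at least $\max\{32\varepsilon,\delta\}$. Then $1\le J\le\log_2(1/\delta)$. Put
$$\beta=3\delta,\qquad\kappa=\frac1{8C},\qquad w=\Big\lceil\sqrt{J+t_0/(J\beta)}\Big\rceil,\qquad\tau=\Big\lfloor\frac{10^{-6}}{J\beta}\Big\rfloor .$$
For small $\delta$ we have $\tau\ge1$ and $3w\beta\le1/10$. Let
$$Z_t=\Pi_t-\Pi'_t+O_{\kappa t}.$$
This vector is symmetric, and $Z_{t+t'}$ has the law of $Z_t+Z'_{t'}$.

We construct a monotone family that detects a drift of length $2w$ but is stable under the noise $Z_\tau$. Lemma 2 then bounds $\kappa$.

**Step 1: consequences of faithfulness.** Let $t\in(0,2]$ be a multiple of $t_0$. Take
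$$r=\log2,\qquad \mu=q=\mathrm{Sk}(t/2,t),\qquad \gamma=1-e^{-\kappa t/2}.$$
The corresponding step is $Y=Z_{t/2}-\Pi_{t/2}$. We have
$$H^2(\mu_\gamma,q)=1-e^{-\kappa t/4}\le\frac t{32C},$$
$$H^2(\mu_\gamma,\bar q)\ge1-\sum_vq(v)2^{v/2}=1-e^{-(3-2\sqrt2)t/2}\ge\frac t{14}.$$
As $\varepsilon\le t/32$, faithfulness applies to the triple of Lemma 1 when $\zeta$ is small. Thus
$$\Pr[\sigma'(X+Y)\ge\sigma(X)]\le\beta/2 .$$
There are finitely many values of $t$, so we can use the same $\Lambda$, $N$ and score for all of them. The law of $\sigma$ is then the same for all $t$.

Define $\pi(z)=\Pr[\sigma(X+z)\ge\sigma(X)]$. Since $X$ is uniform, $\pi(z+z')\le\pi(z)+\pi(z')$.

Let $Y'$ be a copy of $Y$, coupled to $Y$ in any way. The event $\sigma(X+Y+Y')\ge\sigma(X)$ implies
$$\sigma'(X+Y)\ge\sigma(X)\qquad\text{or}\qquad\sigma(X+Y+Y')\ge\sigma'(X+Y).$$
The point $X+Y$ is uniform and independent of $Y'$. By exchangeability, each of the two events has probability at most $\beta/2$. So $\mathbb E\pi(Y+Y')\le\beta$.

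With $Y$ and $Y'$ independent, this gives
$$\mathbb E\pi(Z_t-\Pi_t)\le\beta.\tag{4}$$
For a second coupling, let $0\le u\le t$ and write $Y=\Pi_{u/2}-\Pi'_{(u+t)/2}+B$. Here $B$ is independent and has the symmetric law of $\Pi_{(t-u)/2}-\Pi'_{(t-u)/2}+O_{\kappa t/2}$. Let $Y'$ use $-B$ and fresh copies of the other two terms. This gives
$$\mathbb E\pi(\Pi_u-\Pi'_{u+t})\le\beta.\tag{5}$$

**Step 2: a family that detects the drift.** Let $u$ be uniform on $\{0,t_0,\dots,w-t_0\}$, and define
$$F_a(x)=\Pr[\sigma(x-\Pi_u)\ge a\mid\sigma].$$
Let $u'$ be an independent copy of $u$, and put $v=u'+2w-u$. Then $u<w<v<3w$.

Split $v$ into $\lfloor v\rfloor$ multiples of $t_0$ lying in $[1,2]$, and split $u$ in the same proportions. Subadditivity of $\pi$ and (5) give
$$\Pr[\sigma(X-\Pi'_{u'+2w})\ge\sigma(X-\Pi_u)]=\mathbb E\pi(\Pi_u-\Pi'_{u+v})\le3w\beta\le\tfrac1{10}.$$
The left side is $\mathbb E\,F_a^{-\Pi_{2w}}(X)$ at the random index $a=\sigma(X-\Pi_u)$. At the same index, $\mathbb E\,F_a(X)\ge1/2$, because it compares two exchangeable values. Hence
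$$\|F^{-\Pi_{2w}}-F\|\ge\tfrac25.\tag{6}$$

**Step 3: stability at each scale.** Let $t\le1$ be a positive multiple of $t_0$. Shifting the range of $u$ by $t$ changes $F_a$ by at most $t/w$. So for all $a,x,z$,
$$F_a(x+z)-F_a(x)\le\frac tw+\Pr[\sigma(x+z-\Pi_u-\Pi'_t)>\sigma(x-\Pi_u)\mid\sigma].$$
The last term does not depend on $a$. By (4), its mean at $(x,z)=(X,Z_t)$ is at most $\beta$. The pair $(X+Z_t,-Z_t)$ has the same law as $(X,Z_t)$, which gives the same bound for the opposite difference. Therefore
$$\mathbb E\Big(\sup_a|F_a(X+Z_t)-F_a(X)|-\frac tw\Big)_+\le2\beta.\tag{7}$$

**Step 4: combining the scales.** For $b>0$, let $h_b(y)=\sqrt{y^2+b^2}-b$, and define
$$\Omega_b(t)=\mathbb E_{\sigma,X}\ \sup_a\ \mathbb E_{Z,Z'}\,h_b\big(F_a(X+Z_{t/2})-F_a(X+Z'_{t/2})\big).$$
We first show that
$$\Omega_b(t+t')\le\Omega_b(t)+\Omega_b(t').\tag{8}$$
We have
$$h_b(y)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda y^2})\,e^{-\lambda b^2}\lambda^{-3/2}\,d\lambda,$$
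and $1-e^{-\lambda y^2}=\frac12\mathbb E|e^{\mathrm i\xi y}-1|^2$ for $\xi\sim\mathcal N(0,2\lambda)$. Hence $h_b(y-y')=|\Phi(y)-\Phi(y')|^2$ for a map $\Phi$ into a Hilbert space.

The inner expectation in $\Omega_b(t)$, at $X=x$, is thus $v_t(x,a)=2\operatorname{Var}\Phi(F_a(x+Z_{t/2}))$. The Efron–Stein inequality bounds the variance of a function of two independent variables by the sum of its two mean conditional variances. It gives
$$v_{t+t'}(x,a)\le\mathbb E\,v_t(x+Z_{t'/2},a)+\mathbb E\,v_{t'}(x+Z_{t/2},a).$$
Taking the supremum over $a$ and averaging proves (8).

Next, the identity $h_b(y)=y^2/(\sqrt{y^2+b^2}+b)$ gives $2h_{2t}(y)\le(1+y^2/(4t^2))h_t(y)$. Each $h_b$ is $1$-Lipschitz and increasing in $|y|$, so for all $y$,
$$2h_{2t}(y)\le\Big(1+\frac1{4w^2}\Big)h_t(y)+2\Big(|y|-\frac tw\Big)_+.$$
The pair $(X+Z_{t/2},X+Z'_{t/2})$ has the law of $(X,X+Z_t)$. For dyadic $t\in[t_0,1/2]$, inequalities (7) and (8) therefore give
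$$\Omega_{2t}(2t)\le2\Omega_{2t}(t)\le\Big(1+\frac1{4w^2}\Big)\Omega_t(t)+4\beta .$$
At the smallest scale, (7) gives
$$\Omega_{t_0}(t_0)\le h_{t_0}(t_0/w)+2\beta\le\frac{t_0}{2w^2}+2\beta .$$
Since $w^2\ge J$, we have $(1+1/(4w^2))^J\le2$. Iterating $J$ times yields
$$\Omega_1(1)\le t_0/w^2+12J\beta\le13J\beta .$$
By (8), $\Omega_1(2\tau)\le26\tau J\beta$. Since $h_1(y)\ge y^2/3$ for $|y|\le1$,
$$\mathbb E\sup_a\operatorname{Var}_{Z_\tau}F_a(X+Z_\tau)\le39\tau J\beta\le39\cdot10^{-6}.\tag{9}$$

**Step 5: conclusion.** Let $G=F^{Z_\tau}$. For fixed $\sigma$ and $x$, divide the indices $a$ into at most $20$ intervals, on each of which $G_a(x)$ varies by at most $1/20$. Within an interval, $F_a$ lies between its two extreme members. So $\sup_a|F_a(x+Z_\tau)-G_a(x)|$ is at most $1/20$ plus the maximum over at most $40$ indices, and these indices do not depend on $Z_\tau$. By (9),
$$\mathbb E\sup_a|F_a(X+Z_\tau)-G_a(X)|\le\tfrac1{20}+\sqrt{40\cdot39\cdot10^{-6}}<\tfrac1{10}.$$
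Thus some fixed $z$ satisfies $\|F(\cdot+z)-G\|\le1/10$. Translation invariance, (6), and Lemma 2 with $\rho=\kappa\tau$ and $g=2w$ now give
$$\frac25\le\frac15+\|G^{-\Pi_{2w}}-G\|\le\frac15+\frac{18w}{\tau\sqrt\kappa}.$$
Consequently, for an absolute constant $c'>0$,
$$8C=\frac1\kappa\ge\frac{\tau^2}{(90w)^2}\ge\frac{c'}{J^3\beta^2+J\beta t_0}.$$
The result follows from $t_0\le64(\varepsilon+\delta)$ and $J\le\log_2(1/\delta)$. ∎

## D Proof of Theorem 2

### D.1 Conclusion 1

We have $H^2(P,Q)\le\alpha$ and
$$H^2(P,Q')\ge\tfrac12\mathrm{TV}(P,Q')^2\ge6272\,\alpha/\delta^2>6144\,\alpha/\delta^2+\alpha .$$
Theorem 1(1) applies. ∎

### D.2 Conclusion 2

We give the construction for any $f$ with $M<\infty$, since it is used again below. Put
$$\rho=\alpha/4,\qquad r=\theta\sqrt\alpha/144,\qquad\gamma=1-e^{-2\rho},\qquad\mu=q=\mathrm{Sk}(2,2e^r).$$
This is the setting of Lemma 3 with $\tau=1$ and the constant $g=2(e^r-1)\le4r$. Its error term is at most $36r/\sqrt\rho=\theta/2$.

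By convexity,
$$D_f(\mu_\gamma\|q)\le M\gamma\le M\alpha/2.\tag{10}$$
For fixed $\theta$ we have $\gamma=O(r^2)$. So for small $\alpha$,
$$(1-\gamma)e^r\ge1+r/2,\qquad (1-\gamma)e^{-r}\le1-r/2 .$$
The left sides are the ratios $\mu_\gamma/\bar q$ at $-1$ and $1$, and $\bar q(\pm1)$ are bounded below by an absolute constant $c'>0$. Since $f$ is nonnegative and monotone on each side of $1$,
$$D_f(\mu_\gamma\|\bar q)\ge c'\big[f(1+r/2)+f(1-r/2)\big].\tag{11}$$

For total variation, $f(t)=|t-1|/2$ and $M=1$, so the bounds (10) and (11) are $\alpha/2$ and $c'r/2$. Lemmas 1 and 3, with $\zeta$ small enough, complete the proof. ∎

## E Proof of Theorem 3

Clearly (d) implies (c), and (b) implies (a). Under (c), a score that is $(C,\varepsilon/c_2,\delta)$-faithful to $H^2$ is $(Cc_2/c_1,\varepsilon,\delta)$-faithful to $D_f$. So (c) implies (b) by Theorem 1(1).

It remains to prove that (a) implies (d). Suppose that $M<\infty$ and that $f(t)/(t-1)^2$ is bounded above and away from zero near $1$. Then (d) holds: away from $1$, the upper bound follows from $M<\infty$ and the lower bound from convexity. So if (d) fails, one of the three cases below occurs.

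Fix $C\ge1$ and $\delta<1/2$, and put $\theta=1/2-\delta$. In each case we find $\varepsilon>0$ such that, for every $n$ and all large $N$, no $n$-sample score is $(C,\varepsilon,\delta)$-faithful.

When $M<\infty$, it suffices by Lemmas 1 and 3 to choose $\tau,\rho,g$ and a balanced law $q$ of full support such that
$$\mathcal E(\tau,\rho,g)\le\theta/2\qquad\text{and}\qquad D_f(\mu_\gamma\|\bar q)>C\,D_f(\mu_\gamma\|q).\tag{12}$$
Here $\mu$ and $\gamma=1-e^{-2\rho}$ are as in Lemma 3. We then take $\varepsilon$ and $\zeta$ small enough, independently of $n$.

### E.1 Case 1: $M=\infty$

This is the rare-event argument that Aiyer et al. (2026a) use for KL. Let
$$Q=(1-\eta,\eta,0),\qquad Q'=(1-\eta,0,\eta).$$
Then $D_f(Q\|Q')=D_f(Q'\|Q)=\infty$. Whether $P=Q$ or $P=Q'$, all samples equal the first text with probability $(1-\eta)^n$. So under one of these two choices, the score fails with probability at least $(1-\eta)^n/2$. This exceeds $\delta$ for small $\eta$.

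### E.2 Case 2: $M<\infty$ and $\limsup_{t\to1}f(t)/(t-1)^2=\infty$

Use the construction of Section D.2, for which $\mathcal E\le\theta/2$. The right side of (10) is $O(r^2)$. The right side of (11), divided by $r^2$, is unbounded as $r\to0$. So (12) holds for a suitable $r$.

### E.3 Case 3: $f(t)=O((\sqrt t-1)^2)$ and $\liminf_{t\to1}f(t)/(t-1)^2=0$

Here the roles of small and large errors are reversed. The model $Q$ makes many small errors, which $D_f$ barely charges. They hide a few large errors of $Q'$.

There are a sign $\varsigma\in\{1,-1\}$ and a sequence $r\downarrow0$ along which $f(e^{\varsigma r})=o(r^2)$. Fix a large $m$ and a small $\tau\le1/4$, both chosen at the end. All limits below are along this sequence. Put
$$k=m/r,\qquad\eta=\tau^{7/4}r^2,\qquad\rho=\eta/m,$$
and let $g$ equal $k$ with probability $\eta$ and $0$ otherwise. Then
$$\operatorname{Var}g+(\mathbb Eg)^2/\rho\le\eta k^2(1+m)\le2m^3\tau^{7/4},$$
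and therefore
$$\mathcal E(\tau,\rho,g)=O(m^{3/2}\tau^{1/8}).\tag{13}$$

**The balanced law.** We have $\mu=\mu_1*\mu_2$, where $\mu_1=\mathrm{Sk}(2\tau,2\tau)$ and $\mu_2$ is the law of $-\mathrm{Poi}(g)$. Let $q=q_1*q_2$, where
$$q_1=\begin{cases}\mathrm{Sk}(2\tau e^{-r},2\tau)&\text{if }\varsigma=1,\\ \mathrm{Sk}(2\tau,2\tau e^{r})&\text{if }\varsigma=-1.\end{cases}$$
The law $q_2$ draws $-\mathrm{Poi}(k)$ with probability $\eta$, draws $\mathrm{Poi}(ke^{-r})$ with probability
$$\eta'=\eta\,e^{-k(1-e^{-r})},$$
and draws $0$ otherwise. For $v>0$, we have $q_2(v)=\eta e^{-k}(ke^{-r})^v/v!=e^{-rv}q_2(-v)$. So $q$ is $r$-balanced and has full support. Note that $\eta'/\eta\to e^{-m}$.

**The smaller divergence.** The laws $\mu_2$ and $q_2$ share a component of mass $1-\eta'$. Convexity and data processing give
$$D_f(\mu_\gamma\|q)\le D_f\big(\mathrm{Poi}(2\tau)\,\|\,\mathrm{Poi}(2\tau e^{-\varsigma r})\big)+M(\eta'+\gamma).$$
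The log-likelihood ratio of the two Poisson laws at $j$ is $\varsigma rj+2\tau(e^{-\varsigma r}-1)$. At $j=1$ it lies between $0$ and $\varsigma r$, so this term contributes at most $f(e^{\varsigma r})=o(r^2)$.

For the other terms we use
$$\varphi(a,b)=O_f\big((\sqrt a-\sqrt b)^2\big)=O_f\big(\max\{a,b\}\log^2(a/b)\big).$$
Both Poisson masses at $j$ are at most $(6\tau)^j/j!$, and the log-ratio is at most $r(j+4\tau)$ in absolute value. So the terms $j=0$ and $j\ge2$ contribute $O_f(\tau^2r^2)$ in total. Since $\gamma\le2\eta/m$, we obtain
$$\limsup\frac{D_f(\mu_\gamma\|q)}\eta\le O_f(\tau^{1/4})+M\Big(e^{-m}+\frac2m\Big).\tag{14}$$

**The larger divergence.** Let $E_-=\{v<-k/2\}$ and $E_+=\{v>k/2\}$. The laws $\mu_1$ and $q_1$ have bounded third absolute moments, so they give these sets mass $O(r^3)=o(\eta)$. The variables $\mathrm{Poi}(k)/k$ and $\mathrm{Poi}(ke^{-r})/k$ tend to $1$ in probability. Hence
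$$\frac{\mu_\gamma(E_-)}\eta\to1,\qquad\frac{\bar q(E_-)}\eta\to e^{-m},\qquad\frac{\mu_\gamma(E_+)}\eta\to0,\qquad\frac{\bar q(E_+)}\eta\to1 .$$
Since $\varphi$ is nonnegative, subadditive, homogeneous and continuous,
$$\liminf\frac{D_f(\mu_\gamma\|\bar q)}\eta\ge\varphi(1,e^{-m})+\varphi(0,1).\tag{15}$$
The right side tends to $M$ as $m\to\infty$.

**Choice of parameters.** First choose $m$ so large that the right side of (15) is at least $M/2$, and $C(e^{-m}+2/m)\le1/8$. Then choose $\tau$ so small that (13) is at most $\theta/2$, and the first term on the right of (14) is at most $M/(8C)$. Now (12) holds for all small $r$ in the sequence.

In all three cases (a) fails, which completes the proof. ∎
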